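# The Regret Cost of Faster Training in Contextual Rollout Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Rollout schedulers for reinforcement learning with verifiable rewards (RLVR) can be designed as bandits: an arm is a set of rollouts, its reward is the performance gain of one update, and the scheduler is judged by its regret. We show that, in the worst case, low regret and fast training conflict, and we determine the trade-off.

We consider policies with $d$ parameters whose log-probabilities have three bounded derivatives, trained at a constant learning rate. Each round generates $K$ groups and selects at most $K$ rollouts. If $d>2K$, a scheduler that reaches an $\varepsilon$-stationary point from $N$ groups has worst-case expected regret $R$ with $N(1+R)=\Omega(\varepsilon^{-4})$. This holds even with full knowledge of the task and unlimited replay. Conversely, for $K\le 1/\varepsilon$ and no replay, we construct a scheduler that knows the task and meets this bound within a factor $O(\sqrt{\log(1/\varepsilon)})$, for every budget from $\tilde\Theta(\sqrt d\,\varepsilon^{-3})$ to $\varepsilon^{-4}$. We also show that zero regret does accelerate training when $K$ is much larger than $d$ and much smaller than $\varepsilon^{-2}$.

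## 1 Introduction

RLVR trains a policy on its own responses, and these responses differ widely in usefulness. Lu et al. (2026) therefore cast rollout selection as a contextual bandit whose reward is the gain in performance between consecutive updates. Their theory bounds the regret against an oracle that makes the best available update in every round.

The purpose of a scheduler, however, is to reach a good policy with fewer rollouts. The two goals look equivalent, because one-step gains sum to the final improvement. But the oracle is consulted only along the scheduler's own trajectory, and another trajectory may offer better updates. This leaves two questions open.

*(i) Does low regret make training faster?* Unscheduled policy gradient finds an $\varepsilon$-stationary point from $O(\varepsilon^{-4})$ groups. When the model has more than twice as many parameters as an update has rollouts, we show that no scheduler with bounded regret improves this guarantee. Improving it by a large factor $F$ costs regret $\Omega(F)$, although the total improvement of the policy is at most $1$.

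*(ii) Does that much regret suffice?* For a scheduler that knows the task, it essentially does. Fast training requires cancelling sampling noise across rounds. Low regret requires taking profitable updates when they appear, which disturbs the cancellation. We reconcile the two by making all greedy decisions for an auxiliary parameter vector that evolves, between occasional resets, independently of the noise being cancelled.

Our contributions, all for smooth policies and a constant learning rate, are as follows.

- **A lower bound.** For $d>2K$ and any buffer size, $N(1+R)=\Omega(\varepsilon^{-4})$ in the worst case (Theorem 5.2).
- **A matching scheduler.** For $K\le1/\varepsilon$ and no replay, the bound is attained up to $\sqrt{\log(1/\varepsilon)}$, down to $N=\tilde\Theta(\sqrt d\,\varepsilon^{-3})$. The regret bound does not depend on $d$ (Theorem 5.3).
- **The cost of the oracle.** Without replay and for $d\gtrsim\log(1/\varepsilon)$, the zero-regret scheduler needs $\tilde\Theta(\min\{1,d/K\}\varepsilon^{-4}+K\varepsilon^{-2})$ groups in the worst case (Theorem 5.4).
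- **The need for harmful updates.** For $K=1$, on a two-parameter task, a large speed-up $F$ forces the decreases in expected reward to sum to $\Omega(F)$ (Theorem 5.5).

## 2 Related Work

### 2.1 Selection by One-Step Gain

Learning progress was used as a bandit reward by Graves et al. (2017), and first-order gains drive the selection method of Xia et al. (2024). In RLVR, Lu et al. (2026) and Gu et al. (2026) give regret bounds for gain-based selection, and Wang et al. (2026) suppress updates that are followed by a drop in performance.

Greedy choices are known to be suboptimal in particular models of learning-rate tuning (Wu et al., 2018), machine teaching (Lessard et al., 2019), data mixing (Das et al., 2026) and active learning (Cui et al., 2026). Yang et al. (2026) observe similar effects in fine-tuning. We know of no earlier result that determines how much one-step regret a given training speed requires. The trade-off between cumulative and simple regret of Bubeck et al. (2009) is similar in form. Theirs is caused by exploration, whereas ours holds for fully informed schedulers.

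### 2.2 Acceleration by Balancing Gradients

The $\varepsilon^{-4}$ rate of stochastic gradient methods is classical (Ghadimi and Lan, 2013; Drori and Shamir, 2020). Variance reduction improves it to $\varepsilon^{-3}$ for policy gradient by changing the update (Xu et al., 2020). For finite sums, choosing the order of examples by discrepancy minimization also accelerates training (Lu et al., 2022; Carrell et al., 2025), and Cha et al. (2023) prove lower bounds for arbitrary permutations.

The idea that balancing gives speed is therefore not ours. Our balancing step adapts online thinning (Dwivedi et al., 2019) and the self-balancing walk (Alweiss et al., 2021), and auxiliary iterates are standard in the analysis of error feedback (Stich et al., 2018). What is new in our upper bound is that it attains the speed with nearly minimal regret.

## 3 Problem Formulation

### 3.1 Preliminary

A *task* consists of a distribution over finitely many prompts, a verifier with values in $\{0,1\}$, a policy $\pi_\theta(o\mid q)>0$ over finitely many responses, and an initial parameter $\theta_0\in\mathbb R^d$. Let $J(\theta)\in[0,1]$ be the expected reward.

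A *group* is a random prompt with $G\ge2$ independent responses. A *rollout* $x=(q,o,A)$ is one of these responses together with its advantage $A\in[-1,1]$, which is its reward minus the mean reward of the other $G-1$ responses. Its gradient is
$$g(\theta;x)=A\,\nabla\log\pi_\theta(o\mid q).$$
For a rollout generated by $\pi_\theta$, we have $\mathbb E\,g(\theta;x)=\nabla J(\theta)$.

### 3.2 Contextual Rollout Bandit

**Definition 3.1 (Scheduling problem).** Fix $K,T\ge1$, a learning rate $0<\eta\le1/K$, and a buffer length $L\in\{1,2,\dots,\infty\}$. In round $t$, the policy $\pi_{\theta_{t-1}}$ generates a batch of $K$ independent groups. The context $\mathcal C_t$ holds the rollouts of the last $L$ batches. The scheduler selects an *arm* $S_t\subseteq\mathcal C_t$ with $|S_t|\le K$, and
$$\theta_t=\theta_{t-1}+\eta\sum_{x\in S_t}g(\theta_{t-1};x).$$
The scheduler may be randomized and may know the task. The run uses $N=KT$ groups.

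**Definition 3.2 (Gain and regret).** The gain of an arm and the regret of a run are
$$\Gamma(\theta;S)=J\Big(\theta+\eta\sum_{x\in S}g(\theta;x)\Big)-J(\theta),\qquad R_T=\sum_{t=1}^T\Big[\max_S\Gamma(\theta_{t-1};S)-\Gamma(\theta_{t-1};S_t)\Big],$$
where the maximum is over the arms of round $t$.

**Definition 3.3 (Success).** A scheduler is *$\varepsilon$-successful* if $\min_{t\le T}\|\nabla J(\theta_t)\|\le\varepsilon$ with probability at least $1/2$.

The case $L=1$ is selection without replay, and $K=1$ is the single-rollout setting of the theorems of Lu et al. (2026). Up to normalization, $R_T$ is their regret with the entropy weight set to zero. We make two changes to their protocol. We use the leave-one-out advantage, so that unscheduled training follows $\nabla J$. We also allow arms with fewer than $K$ rollouts, which amounts to padding with zero-advantage rollouts.

## 4 Methodology

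### 4.1 Overall Framework

**Shadow parameter.** Our scheduler maintains a vector $y$ close to $\theta$ and makes its decisions as if the policy were $\pi_y$. The shadow moves either by the arm that is best at $y$ or by an exact gradient step. Neither move decreases $J(y)$.

**Balancing.** The real parameter cannot take an exact gradient step. It imitates one by keeping about half of $K$ rollouts, chosen so that the accumulated discrepancy $D$ stays small.

**Independence.** Rejection sampling makes each batch look as if it came from $\pi_y$. Between occasional resets, the path of $y$ then does not depend on $D$. As a result, $\theta-y$ has size about $\eta$ in every fixed direction, although its norm can be about $\eta\sqrt d$. This removes the dimension from the regret.

### 4.2 Detailed Configuration

Let $P_\theta$ be the law of a batch generated by $\pi_\theta$, and let $\operatorname{clip}$ be the projection onto $[-\frac12,\frac12]$. Set
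$$\eta=\frac{1024}{N\varepsilon^2},\qquad \lambda=200\log(2\varepsilon^{-22}),\qquad r=\lambda\eta K.$$
Start from $y=\theta_0$ and $D=0$. Given the current parameter $\theta$ and the new batch $\mathcal R$, the *shadow scheduler* acts as follows.

1. **Reset.** With probability $r$, set $y\leftarrow\theta$ and $D\leftarrow0$, and end the round with the empty arm.
2. **Filter.** Otherwise, accept the batch with probability $P_y(\mathcal R)/(2P_\theta(\mathcal R))$. If it is rejected, end the round with the empty arm.
3. **Select.** If it is accepted, choose one of two steps by a fair coin.
   - *Greedy step.* Play an arm $S$ maximizing $\Gamma(y;S)$, with a fixed rule for ties. Set $y\leftarrow y+\eta\sum_{x\in S}g(y;x)$.
   - *Balancing step.* For $j=1,\dots,K$, let $x_j$ be the first rollout of group $j$ and $g_j=g(y;x_j)$. Keep $x_j$ with probability $\frac12-\operatorname{clip}(\langle D,g_j\rangle/\lambda)$, and set $D\leftarrow D+\mathbb 1[\text{kept}]\,g_j-\frac12\nabla J(y)$. Then play the kept rollouts and set $y\leftarrow y+\frac{\eta K}{2}\nabla J(y)$.

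If ever $GK\|\theta-y\|>\log2$, the scheduler plays the empty arm in all remaining rounds.

## 5 Theoretical Analysis

All tasks below satisfy the following assumption.

**Assumption 5.1.** For all $\theta,q,o$ and $j=1,2,3$, the operator norm of $\nabla^j\log\pi_\theta(o\mid q)$ is at most $1$.

Throughout, $c,C,\varepsilon_0$ are positive constants that depend only on $G$, and $\varepsilon\le\varepsilon_0$. All proofs are in Appendix A.

> **Theorem 5.2 (Speed costs regret).** Suppose that either (a) $d\ge2K+1$, with any $L$, or (b) $L=1$ and $d\ge1+64\log(1/\varepsilon)$. For every $\eta$ and $T$ there is a task on which every $\varepsilon$-successful scheduler satisfies
> $$N\,(1+\mathbb E R_T)\ge c\min\{1,d/K\}\,\varepsilon^{-4}\qquad\text{and}\qquad N\ge cK\varepsilon^{-2}.$$
> One task works for all $\eta$ and $T$ if the first bound is divided by $\log(1/\varepsilon)$. The same conclusions hold if success instead means attaining 90% of the improvement $\sup J-J(\theta_0)$ with probability at least $1/2$.

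In the hard task, the only prompt that makes progress also displaces many other parameters, and one update cannot repair them all. A fast scheduler therefore keeps visiting points from which a small repair would be profitable, and it must keep declining such repairs.

> **Theorem 5.3 (That regret suffices).** Let $L=1$, $K\le1/\varepsilon$, and
> $$C\sqrt d\,\varepsilon^{-3}\log^2(1/\varepsilon)\le N\le\varepsilon^{-4}.$$
> On every task, the shadow scheduler satisfies
> $$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{\varepsilon^2}2\qquad\text{and}\qquad N\,(1+\mathbb ER_T)\le C\sqrt{\log(1/\varepsilon)}\;\varepsilon^{-4}.$$
> In particular, it is $\varepsilon$-successful.

When also $d>2K$, the two theorems match throughout this range. The least worst-case value of $1+\mathbb ER_T$ is the speed-up factor $\varepsilon^{-4}/N$, up to $O(\sqrt{\log(1/\varepsilon)})$.

For $K=1$, every regret on this curve is $O(T^{1/3})$. Our results therefore do not contradict a $\tilde O(\sqrt T)$ regret bound. They show that such a bound cannot distinguish the slow end of the curve from the fast end.

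We next consider the benchmark itself.

> **Theorem 5.4 (The zero-regret oracle).** For any $L$, there is a learning rate, independent of the task, with which the scheduler that always maximizes $\Gamma(\theta_{t-1};S)$ is $\varepsilon$-successful whenever
> $$N\ge C\Big(\min\Big\{1,\frac{d\log(K/\varepsilon)}K\Big\}\varepsilon^{-4}+K\varepsilon^{-2}\Big).$$
> Under (a) or (b) of Theorem 5.2, this is optimal for zero-regret schedulers up to the logarithm.

In the worst case, then, the oracle starts to beat unscheduled training only when one update contains about as many rollouts as the model has parameters. This also shows that the factor $\min\{1,d/K\}$ in Theorem 5.2 is needed.

Our last result does not refer to a benchmark.

> **Theorem 5.5 (Harmful updates are necessary).** There is a task with $d=2$ on which the following hold for all $\eta,T,L$ and every trajectory that reaches an $\varepsilon$-stationary point.
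>
> (i) If $K=1$, then $N\big(1+\sum_{t=1}^T[J(\theta_{t-1})-J(\theta_t)]_+\big)\ge c\,\varepsilon^{-4}$.
>
> (ii) For any $K$, if every selected rollout has $\Gamma(\theta_{t-1};\{x\})\ge0$, then $N\ge c\,\varepsilon^{-4}$.

By part (ii), discarding the rollouts that are individually harmful loses the large-batch speed-up of Theorem 5.4, even when the individual gains are known exactly.

## 6 Conclusion

For smooth policies with more than $2K$ parameters, one-step regret is the worst-case price of faster training. In the range of Theorem 5.3, we determined that price up to a factor $\sqrt{\log(1/\varepsilon)}$.

These are worst-case statements about plain gradient updates, and they do not dispute the empirical gains of existing schedulers. The shadow scheduler evaluates $J$ and maximizes over subsets, as the oracle does, so it is not a practical algorithm. We leave open the trade-off at positive regret for $K\gg d$, a matching upper bound when the oracle has a replay buffer, and the trade-off for schedulers that must learn the task.

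## A Proof of Theorems

### A.1 Definitions and Basic Bounds

By Assumption 5.1, $g$ and its first two derivatives have norm at most $1$. Differentiating $\pi_\theta=e^{\log\pi_\theta}$ shows that the first three derivatives of $J$ have norms at most $1,2,5$. Hence
$$J(\theta+v)\ge J(\theta)+\langle\nabla J(\theta),v\rangle-\|v\|^2.\tag{1}$$
A batch has $GK$ responses, so
$$|\log(P_y/P_\theta)|\le GK\|\theta-y\|.\tag{2}$$
The realized gains telescope and $J\in[0,1]$, so
$$\Big|R_T-\sum_{t=1}^T\max_S\Gamma(\theta_{t-1};S)\Big|\le1.\tag{3}$$

We use Freedman's (1975) inequality in the following form. If a martingale starts at $0$, has increments bounded by $B$, and has total conditional variance at most $V$, then its final value has modulus at least $a$ with probability at most $2\exp\big(-\frac{a^2}{2(V+Ba/3)}\big)$.

**Two-response tasks.** In both hard tasks, $\theta_0=0$ and every prompt has one correct and one incorrect response. The correct one has probability $\frac12+\kappa f_q(\theta)$, where $f_q$ and its first three derivatives are bounded by a constant depending at most on $G$. A small constant $\kappa\le\frac13$ puts all response probabilities in $[\frac13,\frac23]$ and ensures Assumption 5.1.

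Correct responses have $A\ge0$ and incorrect ones have $A\le0$. Every rollout, however old, therefore satisfies
$$\eta\,g(\theta;x)=\alpha_x\nabla f_q(\theta),\qquad \alpha_x=\frac{\eta\kappa|A|}{\pi_\theta(o\mid q)}\in[0,3\kappa\eta].\tag{4}$$
The $\alpha_x$ of one arm sum to at most $3\kappa\le1$. We fix a smooth cutoff $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$.

### A.2 Lemma on Balancing

**Lemma A.1.** Let $g_1,\dots,g_m$ be independent random vectors of norm at most $1$. Let $\beta\in(0,1)$ and $\lambda\ge200\log(2m/\beta)$. Starting from $D_0=0$, keep $g_j$ with probability $\frac12-\operatorname{clip}(\langle D_{j-1},g_j\rangle/\lambda)$, and set $D_j=D_{j-1}+\mathbb 1[\text{kept}]\,g_j-\frac12\mathbb Eg_j$. Then for all $j\le m$ and all unit vectors $u$,
$$\|\mathbb ED_j\|\le\beta,\qquad\mathbb E\langle u,D_j\rangle^2\le3\lambda,\qquad\Pr(|\langle u,D_j\rangle|>\lambda)\le\beta.$$

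*Proof.* Let $\Sigma_j=\mathbb Eg_jg_j^\top\preceq I$, and let $\mathcal F_j$ be the history through step $j$. Then
$$D_j=(I-\Sigma_j/\lambda)D_{j-1}+Z_j+b_j.$$
Here $Z_j$ is a martingale difference with $\|Z_j\|\le2$ and conditional covariance at most $\Sigma_j$, and $b_j$ is the conditional mean error caused by clipping. Since $\|D_{j-1}\|\le3m/2$,
$$\|b_j\|\le m\Pr\big(|\langle D_{j-1},g_j\rangle|>\lambda/2\mid\mathcal F_{j-1}\big).$$
Write $D_j=X_j+Y_j$, where $X_0=Y_0=0$ and
$$X_j=(I-\Sigma_j/\lambda)X_{j-1}+Z_j,\qquad Y_j=(I-\Sigma_j/\lambda)Y_{j-1}+b_j.$$

Fix $j$ and $\|u\|\le1$. Put $u_j=u$ and $u_{i-1}=(I-\Sigma_i/\lambda)u_i$. Then $\langle u,X_j\rangle=\sum_{i\le j}\langle u_i,Z_i\rangle$, and the total conditional variance of this sum is at most
$$\sum_{i\le j}u_i^\top\Sigma_iu_i\le\lambda\sum_{i\le j}\big(\|u_i\|^2-\|u_{i-1}\|^2\big)\le\lambda.$$
Thus $\mathbb E\langle u,X_j\rangle^2\le\lambda$, and Freedman's inequality gives
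$$\Pr(|\langle u,X_j\rangle|\ge\lambda/4)\le2e^{-\lambda/40}\le2\Big(\frac{\beta}{2m}\Big)^5.$$

Let $p_j=\Pr(|\langle X_{j-1},g_j\rangle|\ge\lambda/4\mid\mathcal F_{j-1})$. Since $g_j$ is independent of $X_{j-1}$, the last bound also applies to $\mathbb Ep_j$. By Markov's inequality, the event $\mathcal A=\{\sum_jp_j\le\beta/(2m)\}$ fails with probability at most $\beta^4/(8m^3)$.

If $\|Y_{j-1}\|\le1$, then $\|b_j\|\le mp_j$. Induction therefore gives $\|Y_j\|\le\beta/2$ for all $j$ on $\mathcal A$. Off $\mathcal A$, we use $\|Y_j\|\le m^2$ and $\|D_j\|\le3m/2$. Since $\mathbb EX_j=0$, we obtain $\|\mathbb ED_j\|\le\beta/2+\beta^4/8$ and $\mathbb E\langle u,D_j\rangle^2\le2\lambda+1$. The tail probability is at most $\beta^5/16+\beta^4/8$. ∎

### A.3 Lemma on Nearby Gains

**Lemma A.2.** Let $\psi(\theta;x)=\nabla_\theta\langle\nabla J(\theta),g(\theta;x)\rangle$. Then $\|\psi\|\le3$, and for every arm $S$ and $\delta=\theta-y$,
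$$|\Gamma(\theta;S)-\Gamma(y;S)|\le\eta\sum_{x\in S}|\langle\psi(y;x),\delta\rangle|+5\eta K\|\delta\|^2+5\eta^2K^2\|\delta\|.$$

*Proof.* The product rule gives $\|\psi\|\le2+1$ and $\|\nabla\psi\|\le5+2+2+1=10$. Let $v(\theta)=\eta\sum_{x\in S}g(\theta;x)$, so that $\|v\|,\|\nabla v\|\le\eta K$. Then
$$\nabla\Gamma(\theta;S)=\nabla J(\theta+v)-\nabla J(\theta)+(\nabla v)^\top\nabla J(\theta+v).$$
This differs from $\eta\sum_{x\in S}\psi(\theta;x)$ by at most $\frac52\|v\|^2+2\|\nabla v\|\|v\|\le5\eta^2K^2$. Integrating along the segment from $y$ to $\theta$ proves the claim. ∎

### A.4 Proof of Theorem 5.2

**The task.** Put
$$k=\min\{2K,d-1\},\qquad\nu=\frac k{16K}\le\frac18,\qquad s=\frac{4\varepsilon}\kappa,$$
with $\varepsilon$ small enough that $s^2\le1/8$. The policy depends only on $(\xi,z)\in\mathbb R\times\mathbb R^k$. Let $\Lambda\subset(0,1]$ be a finite set, chosen below. There are three kinds of prompts.

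| Prompt | Probability | Weight $w_q$ | Center $\bar z_q$ |
|---|---|---|---|
| main | $1-3\nu$ | $1$ | $-\frac{\nu}{k(1-3\nu)}\mathbf 1$ |
| corrector $i\in[k]$ | $\nu/k$ | $1$ | $e_i$ |
| probe $(i,\pm,\ell)$, with $i\in[k]$, $\ell\in\Lambda$ | $\nu/(k\lvert\Lambda\rvert)$ | $\ell$ | $\pm e_i$ |

Define
$$f_q=\mathbb 1[q\text{ is main}]\sin(s\xi)+w_q\,\zeta(\|z\|^2)\big(\langle\bar z_q,z\rangle-\tfrac12\|z\|^2\big).$$
Since $\mathbb E[w_q\bar z_q]=0$,
$$J=\tfrac12+\kappa\Big[(1-3\nu)\sin(s\xi)-\tfrac\omega2\,\zeta(\|z\|^2)\|z\|^2\Big],\qquad\omega=\mathbb Ew_q\in[\tfrac34,1].$$
Let $h_t\le1$ be the sum of $\alpha_x$ over the main rollouts in $S_t$. By (4),
$$\xi_t=\xi_{t-1}+h_ts\cos(s\xi_{t-1}),\qquad z_t=z_{t-1}+\sum_{x\in S_t}\alpha_xw_q(\bar z_q-z_{t-1}).$$
The second update is a convex combination of $z_{t-1}$ and the centers. Every arm therefore keeps $z$ in the unit ball, where the cutoff is inactive.

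**Success requires motion.** If $\sum_th_t<s^{-2}$, then $s\xi_t\in[0,1)$ for all $t$. In that case $\partial_\xi J\ge\frac58\kappa s\cos1>\varepsilon$ throughout. The fraction of the possible improvement attained is also below $\sin1<0.9$. So under either notion of success,
$$\Pr\Big(\sum_th_t\ge s^{-2}\Big)\ge\tfrac12.\tag{5}$$
In particular $T\ge s^{-2}$, which gives $N\ge cK\varepsilon^{-2}$. Also $3\kappa\eta N\ge s^{-2}$. The first bound of the theorem is trivial if $T>\varepsilon^{-4}$, so assume $T\le\varepsilon^{-4}$.

**Motion displaces $z$.** Call round $t$ *ordinary* if at least $k/2$ indices $i$ have no corrector or probe in $S_t$. For such an index,
$$z_{t,i}=\gamma z_{t-1,i}-\frac{h_t\nu}{k(1-3\nu)}$$
for some $\gamma\in[0,1]$. An ordinary round thus satisfies $\|z_{t-1}\|_1+\|z_t\|_1\ge h_t\nu/2$.

Under (a), $k=2K$ and every round is ordinary. Otherwise (b) holds and $k=d-1$. The number of non-main groups in a batch is then binomial with mean $3k/16$. By the Chernoff bound, it exceeds $k/2$ with probability at most $e^{-k/16}\le\varepsilon^4$. So the expected number of rounds that are not ordinary is at most $1$.

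Summing over the ordinary rounds $t<T$ and using (5),
$$\mathbb E\sum_{t=0}^{T-1}\|z_t\|_1\ge\frac\nu4\Big(\frac1{2s^2}-2\Big)\ge\frac{\nu}{16s^2}=\frac{k}{256Ks^2}.\tag{6}$$

**Displacement creates a profitable arm.** Fix $\ell\in\Lambda$, and put $b=\eta\kappa\ell$ and $z=z_{t-1}$. Call $i$ *available* if the new batch contains a group with rewards $(1,0,\dots,0)$ for the probe of weight $\ell$ and center $-\operatorname{sign}(z_i)e_i$, where $\operatorname{sign}(0)=1$. Each of the $K$ groups is of this kind with probability at least $3^{-G}/(16K|\Lambda|)$. So $i$ is available with probability at least $3^{-G}/(32|\Lambda|)$.

Form an arm by taking the first rollout of one such group for each available $i$ with $|z_i|>9b$. It contains at most $K$ rollouts. It leaves $\xi$ unchanged and moves $z$ by
$$\Delta=\sum_ib_i\big(-\operatorname{sign}(z_i)e_i-z\big),\qquad b_i\in[b,3b],\qquad\sum_ib_i\le1,$$
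where the sums run over the chosen indices. We have
$$-\langle z,\Delta\rangle=\sum_ib_i(|z_i|+\|z\|^2),\qquad\tfrac12\|\Delta\|^2\le\sum_ib_i^2+\Big(\sum_ib_i\Big)^2\|z\|^2.$$
The gain of this arm is therefore at least $\kappa\omega\sum_i(b|z_i|-9b^2)$. Averaging over the batch,
$$\mathbb E\big[\max_S\Gamma(\theta_{t-1};S)\mid\text{past}\big]\ge\frac c{|\Lambda|}\sum_{i=1}^k\big[b|z_i|-9b^2\big]_+\ge\frac c{|\Lambda|}\big(b\|z\|_1-9kb^2\big).$$
By (3) and (6),
$$1+\mathbb ER_T\ge\frac{ckb}{|\Lambda|}\Big(\frac1{256Ks^2}-9Tb\Big).$$

**Choice of $\Lambda$.** Let $\ell^*=1/(4608\,\kappa s^2\eta N)$. If $\Lambda$ contains some $\ell\in[\ell^*/2,\ell^*]$, then $b\ge1/(9216s^2N)$ and the bracket is at least $1/(512Ks^2)$. This gives
$$1+\mathbb ER_T\ge\frac{c}{|\Lambda|}\cdot\frac kK\cdot\frac1{s^4N},\qquad\text{where }\ \frac kK\ge\tfrac12\min\{1,d/K\}.$$

Success requires $3\kappa\eta N\ge s^{-2}$, and hence $\ell^*<1$. So $\Lambda=\{\min\{1,\ell^*\}\}$ proves the first statement. Moreover $\eta N\le T\le\varepsilon^{-4}$ gives $\ell^*\ge c\varepsilon^2$. So the set $\Lambda=\{2^{-j}:0\le j\le C\log(1/\varepsilon)\}$ works for all $\eta$ and $T$. ∎

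### A.5 Proof of Theorem 5.3

Let $\rho=3\eta\lambda\sqrt d$ and $n=\lfloor1/(\eta K)\rfloor$. For $C$ large and $\varepsilon_0$ small, the hypotheses give
$$\lambda\rho\le\frac\varepsilon{100},\qquad GK\rho\le\log2,\qquad r\le\frac12,\qquad d\le\varepsilon^{-2},\qquad nK\le\frac1\eta\le\varepsilon^{-2}.$$

**An ideal process.** By (2), the acceptance probability is at most $1$ whenever $GK\|\theta-y\|\le\log2$. The batch is then accepted with probability exactly $\frac12$, and an accepted batch has law $P_y$.

Define an ideal process in which the mode of each round is drawn independently. It is a reset with probability $r$, idle with probability $(1-r)/2$, and greedy or balancing with probability $(1-r)/4$ each. In the last two modes, the batch is drawn from $P_y$. The real and ideal processes can be coupled to agree until $\|\theta-y\|$ first exceeds $\rho$. We analyze the ideal process and account for the difference at the end.

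**Step 1: the distance to the shadow.** Write $\delta_t=\theta_t-y_t$, and let $D_t$ be the value of $D$ after round $t$. Fix $t$, and let $t_0\le t$ be the last reset, with $t_0=0$ if there is none. Then
$$\Pr(t-t_0>n)\le(1-r)^n\le e^{-\lambda/2}.$$

Suppose $t-t_0\le n$. Condition on the history through $t_0$, on the modes of the rounds in $(t_0,t]$, and on the batches of the greedy rounds among them. Write $\mathbb E'$ for the conditional expectation.

The update of $y$ never uses a balancing batch. So the conditioning fixes $y_{t_0},\dots,y_t$, and the balancing batches remain independent, with laws $P_{y_j}$. Lemma A.1 therefore applies with $m\le\varepsilon^{-2}$ and $\beta=\varepsilon^{20}$.

For $t_0\le i\le t$,
$$\delta_i=\eta D_i+\eta\sum_{j=t_0}^{i-1}\sum_{x\in S_{j+1}}\big(g(\theta_j;x)-g(y_j;x)\big).\tag{7}$$
Hence $\|\delta_i\|\le\eta\|D_i\|+\eta K\sum_{t_0\le j<i}\|\delta_j\|$. Since $(1+\eta K)^n\le e$, the discrete Grönwall inequality, applied pointwise and in $L^2$, gives
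$$\|\delta_i\|\le e\eta\max_{t_0\le j\le i}\|D_j\|,\qquad\mathbb E'\|\delta_i\|^2\le e^2\eta^2\cdot3\lambda d\le\rho^2.$$
Let $\mathcal E_t$ be the event that $t-t_0\le n$ and $\|\delta_t\|\le\rho$. A union bound over coordinates and rounds gives
$$\Pr(\mathcal E_t^c)\le e^{-\lambda/2}+nd\beta\le2\varepsilon^{16}.\tag{8}$$

Next let $\mu_i=\sup_{\|u\|\le1}\mathbb E'|\langle u,\delta_i\rangle|$. For $\|u\|\le1$, Taylor's theorem gives
$$|\langle u,g(\theta_j;x)-g(y_j;x)\rangle|\le|\langle\nabla g(y_j;x)^\top u,\delta_j\rangle|+\tfrac12\|\delta_j\|^2.$$
The arm $S_{j+1}$ is contained in a list of at most $K$ rollouts that is conditionally independent of $\delta_j$. In a greedy round, this list is the arm itself, which the conditioning fixes. In a balancing round, it consists of the first rollouts of the $K$ groups. So (7) gives
$$\mu_i\le\eta\sqrt{3\lambda}+\eta K\sum_{t_0\le j<i}\big(\mu_j+\rho^2/2\big),$$
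and by Grönwall's inequality again,
$$\mu_t\le e\big(\eta\sqrt{3\lambda}+\rho^2/2\big).\tag{9}$$

**Step 2: progress of the shadow.** Let $\Phi(\theta)=\mathbb E_{P_\theta}\max_S\Gamma(\theta;S)\in[0,1]$. The modes affect $J(y)$ as follows.

- A greedy round raises $J(y)$ by $\Phi(y)$ in expectation.
- A balancing round raises it by at least $\frac{\eta K}4\|\nabla J(y)\|^2$, by (1).
- A reset lowers it by at most $\rho\|\nabla J(y)\|+\rho^2$ on $\mathcal E_t$, and by at most $1$ otherwise.

Each of the first two modes has probability at least $\frac18$. Using $r=\lambda\eta K$ and $\lambda\rho\|\nabla J\|\le\frac1{64}\|\nabla J\|^2+16\lambda^2\rho^2$, we get
$$\mathbb E[J(y_{t+1})-J(y_t)]\ge\frac18\mathbb E\Phi(y_t)+\frac{\eta K}{64}\mathbb E\|\nabla J(y_t)\|^2-17\eta K\lambda^2\rho^2-\Pr(\mathcal E_t^c).$$
Sum over $0\le t<T$, and use $\eta N=1024/\varepsilon^2$, $\lambda\rho\le\varepsilon/100$, $T\le\varepsilon^{-4}$ and (8). The result is
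$$\frac18\sum_t\mathbb E\Phi(y_t)+\frac{\eta K}{64}\sum_t\mathbb E\|\nabla J(y_t)\|^2\le3.\tag{10}$$
The average of $\mathbb E\|\nabla J(y_t)\|^2$ is thus at most $3\varepsilon^2/16$. On $\mathcal E_t$, we have $\|\nabla J(\theta_t)\|^2\le2\|\nabla J(y_t)\|^2+8\rho^2$. Therefore
$$\frac1T\sum_t\mathbb E\|\nabla J(\theta_t)\|^2\le\frac38\varepsilon^2+8\rho^2+2\varepsilon^{16}\le0.4\,\varepsilon^2.\tag{11}$$

**Step 3: gains available at the real parameter.** On $\mathcal E_t$, inequality (2) gives $P_{\theta_t}\le2P_{y_t}$. The best gain is nonnegative, so Lemma A.2 yields
$$\Phi(\theta_t)\le2\Phi(y_t)+2\eta\,\mathbb E_{\mathcal R\sim P_{y_t}}\sum_{x\in\mathcal R}|\langle\psi(y_t;x),\delta_t\rangle|+10\eta K\rho^2+10\eta^2K^2\rho.$$
The conditioning of Step 1 fixes $y_t$, so the second term has conditional mean at most $6G\eta K\mu_t$. Now use (8)–(10), together with $K\rho\le1$ and $\eta N\rho^2\le1$:
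$$\sum_{t=0}^{T-1}\mathbb E\Phi(\theta_t)\le C\big(1+\eta^2N\sqrt\lambda\big)\le\frac{C\sqrt\lambda}{N\varepsilon^4}.\tag{12}$$

**Return to the real process.** By (8), the two processes differ with probability at most $2T\varepsilon^{16}\le2\varepsilon^{12}$. Both $\Phi$ and $\|\nabla J\|^2$ are at most $1$. So the left sides of (11) and (12) change by at most $2\varepsilon^{12}$ and $2\varepsilon^8$, respectively.

In the real process, (3) gives $\mathbb ER_T\le1+\sum_t\mathbb E\Phi(\theta_t)$. This proves both bounds, and success follows from Markov's inequality. ∎

### A.6 Proof of Theorem 5.4

In this proof, set
$$\beta=\frac{\varepsilon^2}{16K},\qquad\lambda=200\log\frac{2K}\beta,\qquad V=\min\{K,7\lambda d\},\qquad\eta=\min\Big\{\frac1{2K},\frac{K\varepsilon^2}{16V}\Big\}.$$
Note that $\eta\ge\beta$. Write $\gamma=\nabla J(\theta_{t-1})$, and consider two arms built from the first rollouts of the $K$ new groups.

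The first arm keeps all of them. By (1), its expected gain is at least
$$\eta K\|\gamma\|^2-\eta^2\big(K^2\|\gamma\|^2+K\big).$$

The second arm keeps those chosen by Lemma A.1, whose gradients sum to $K\gamma/2+D_K$. Its expected gain is at least
$$\tfrac12\eta K\|\gamma\|^2-\eta\beta-\tfrac12\eta^2K^2\|\gamma\|^2-6\eta^2\lambda d.$$

The oracle does at least as well as both, so its expected gain is at least $\frac14\eta K\|\gamma\|^2-\eta^2V$. The gains sum to at most $1$, and hence
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac4{\eta N}+\frac{4\eta V}K\le\frac{\varepsilon^2}2$$
whenever
$$N\ge\frac{16}{\eta\varepsilon^2}=\max\Big\{\frac{32K}{\varepsilon^2},\ \frac{256V}{K\varepsilon^4}\Big\}.$$
Markov's inequality gives success. Optimality is Theorem 5.2 with $R_T=0$. ∎

### A.7 Proof of Theorem 5.5

**The task.** Let $\theta=(\xi,z)\in\mathbb R^2$ and $a=1/(8G)$. Fix a smooth even function $\phi$ that is nonincreasing in $|z|$ and has $|\phi'|\le a/4$. Let it equal a constant $\phi_0\in(0,1]$ for $|z|\le a/16$ and vanish for $|z|\ge a/8$.

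There are two prompts, with centers $\bar z_q=1$ and $\bar z_q=-a$. Their probabilities are $a/(1+a)$ and $1/(1+a)$, so the mean center is $0$. Take $\kappa\le a/48$, $s=2\varepsilon/(\kappa\phi_0)$, and
$$f_q=\phi(z)\sin(s\xi)+\zeta(z^2)\big(\bar z_qz-\tfrac12z^2\big).$$

An update from $|z|<a/8$ moves $z$ by at most $6\kappa\le a/8$. Any other update replaces $z$ by a convex combination of $z$ and the centers. So $|z|\le1$ always, and there
$$J=\tfrac12+\kappa\big[\phi(z)\sin(s\xi)-\tfrac12z^2\big].$$

Suppose $s\xi\in[0,1)$. If $|z|\le a/16$, then $\partial_\xi J\ge2\varepsilon\cos1>\varepsilon$. Otherwise $|\partial_zJ|\ge\kappa a/16>\varepsilon$. The trajectory must therefore reach $s\xi\ge1$. We follow it until this first happens, so that $\sin(s\xi)\ge0$ throughout.

**Small learning rates.** Let $h=3\kappa\eta/(2G)$. By (4), a rollout with $A\ne0$ has $\alpha_x\in[h,2Gh]$. Call a use of such a rollout *productive* if it occurs at $|z|<a/8$. Only productive uses move $\xi$, each by at most $2Ghs$. Their number $n$ therefore satisfies
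$$N\ge n\ge\frac1{2Ghs^2}.\tag{13}$$
If $h<64Gs^2/a^2$, this gives $N\ge c\varepsilon^{-4}$ and proves both parts. From now on assume $h\ge64Gs^2/a^2$.

**Single-rollout updates.** At fixed $\xi$, the function $J$ decreases in $z^2$ at rate at least $\kappa/2$. The change of $\xi$ caused by one rollout alters $J$ by at most $2\kappa Ghs^2\le\kappa a^2h^2/32$. So if a single-rollout update changes $z^2$ by at least $a^2h^2/8$, it changes $J$ in the opposite direction by at least $\kappa a^2h^2/32$.

For $|z|\le a/4$, we have $|\phi'(z)\sin(s\xi)-z|\le a/2$. In this region, a nonzero update from the first prompt raises $z$ by at least $0.9h$. A nonzero update from the second prompt lowers $z$ by between $ah/2$ and $3h/8$.

**Part (ii).** At $\theta_0$, every rollout with $A\neq0$ raises $z^2$ by at least $a^2h^2/4$, so its individual gain is negative. The trajectory never leaves $\theta_0$, which is a contradiction. Only the case of small learning rates can therefore occur.

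**Part (i).** Consider a productive update $z\to z'$ and the next nonzero update $z'\to z''$. Both start in $[-a/4,a/4]$. By the bounds above, each of $|z'-z|$, $|z''-z'|$ and $|z''-z|$ is at least $ah/2$.

The numbers $z+z'$ and $z'+z''$ differ by $z''-z$, so one of them has modulus at least $ah/4$. One of the two updates thus changes $z^2$ by at least $a^2h^2/8$, and changes $J$ by at least $\kappa a^2h^2/32$.

There are at least $n-1$ such pairs, and each update belongs to at most two of them. For small $\varepsilon$, (13) gives $n\ge2$. Hence
$$\sum_t|J(\theta_t)-J(\theta_{t-1})|\ge c\,nh^2=\frac{c\,(nh)^2}n\ge\frac{c}{s^4N}.$$
Since $J\in[0,1]$, the left side is at most $1+2\sum_t[J(\theta_{t-1})-J(\theta_t)]_+$. This proves part (i). ∎
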